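# An Exact Drift Law for Asynchronous q-Memorization with a Running Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free variance-reduced algorithms such as ASAGA, ProxASAGA and the AsySPG-qM algorithm of Gu et al. (2020) are each published in two versions. The analyzed version averages all $l$ stored gradients in every iteration, while the implementation version keeps a running average. In this paper we determine what the implementation version computes. The answer depends on the instruction that refreshes a stored gradient.

**1)** With an atomic *store*, as printed for AsySPG-qM and ProxASAGA, the algorithm solves a different problem. With $P$ busy cores, $q$ refreshes per iteration and a zero initial table, it minimizes $(1+q(P-1)/l)f+h$ instead of $f+h$, up to a linear term of mean zero. The factor does not depend on the step size, the loss or the speeds of the cores. For large $l$ we prove linear convergence to this limit and bound its fluctuation.

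**2)** With an atomic *swap*, the gradient estimate is biased under inconsistent reads. We prove that the algorithm nevertheless converges to the true solution, at the rate that Gu et al. give for the analyzed version, up to a constant.

**3)** With an atomic *add*, as in ASAGA, there is a stability threshold that no step size can move. We compute it exactly for a constant delay $\tau$. For large $\tau$ it is $q\tau/l=\arcsin(3/5)$.

**Keywords:** Stochastic optimization, q-memorization, asynchronous parallel computing, variance reduction, proximal operator, biased gradient

## 1. Introduction

Variance reduction and lock-free parallelism are often combined to solve large finite-sum problems. The combination rests on two shared objects, a table of past gradients and its average.

**Gradient Table.** SAGA (Defazio et al., 2014) stores one past gradient $\alpha_j$ for each of the $l$ samples. In the q-memorization framework of Hofmann et al. (2015), each entry is refreshed with probability $q/l$ per iteration. Reddi et al. (2015) analyzed asynchronous variants under consistent reads. Building on the perturbed iterate method of Mania et al. (2017), Leblond et al. (2017, 2018) allowed inconsistent reads, and Feyzmahdavian and Johansson (2023) sharpened their step sizes. Pedregosa et al. (2017) added a non-smooth regularizer, and Gu et al. (2020) extended that result to $q\le5\sqrt l$.

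**Running Average.** These analyses of inconsistent reads let a core recompute the average from its copy of the whole table. The gradient estimate is then unbiased, but an iteration can cost as much as a full gradient. The implementation versions therefore update a shared running average. Leblond et al. (2017, Appendix G.3) observe that this creates a bias, because the table and the average are read at different moments. We know of no convergence theorem for these versions. The parameter-server method of Glasgow and Wootters (2022) keeps a running average, but each table entry there belongs to one machine.

A second effect is permanent. Suppose that two overlapping iterations refresh the same entry. Under the store rule, both subtract the same old value from the running average, which from then on differs from the average of the table. We show that these errors do not cancel. They add up to a fixed multiple of the total change in the table, plus a martingale. The multiple is tiny when $q=1$ and $l$ is large, but it reaches $1/2$ within the parameter range of Gu et al. (2020).

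The closest earlier result is the backward error analysis of Hsieh et al. (2015). They show that the limit of dual coordinate descent with non-atomic writes solves a problem with a perturbed regularizer. In our setting every write is atomic, and we compute the perturbation.

### 1.1 Convex Optimization with Non-smooth Regularization

We consider

$$\min_{x\in\mathbb R^n}\ f(x)+h(x),\qquad f=\frac1l\sum_{j=1}^lf_j,\qquad h(x)=\sum_{\mathcal G}h_{\mathcal G}(x_{\mathcal G}),\tag{1}$$

where the blocks $\mathcal G$ partition the coordinates. The function $f_j$ depends only on a set $\Phi_j$ of blocks. We denote the solution by $x^*$.

### 1.2 Contributions

1. For the store rule, we prove an exact drift law that needs no condition on the step size or the sparsity (Theorem 1). We also prove linear convergence to the shifted limit (Theorem 3).
2. For the swap rule, we prove linear convergence to $x^*$ for all the values of $q$, $\tau$ and the condition number allowed by Gu et al. (2020) for the analyzed version (Theorem 5).
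3. For the add rule, we prove the same rate when $q\tau/l$ is small (Theorem 7). Under a constant delay we find the exact stability threshold (Theorem 8).

### 1.3 Outline

Section 2 puts the three rules in one framework. Sections 3, 4 and 5 state the results for the store, swap and add rules. Section 6 contains the proofs, and Section 7 concludes.

### 1.4 Notations

- $p=q/l$ is the refresh probability, and $\operatorname{avg}_j$ stands for $\frac1l\sum_{j=1}^l$.
- $\pi_{\mathcal G}=|\{j:\mathcal G\in\Phi_j\}|/l$, $\Delta=\max_{\mathcal G}\pi_{\mathcal G}$ and $\delta=\min_{\mathcal G}\pi_{\mathcal G}\ge1/l$.
- $P_j$ is the projection onto the blocks in $\Phi_j$.
- $D$ is the diagonal matrix equal to $1/\pi_{\mathcal G}$ on block $\mathcal G$, and $D_j=P_jD$.
- $\varphi_j(x)=\sum_{\mathcal G\in\Phi_j}h_{\mathcal G}(x_{\mathcal G})/\pi_{\mathcal G}$.
- $a=\operatorname{avg}_j\alpha_j$ is the true average of the table, and $m$ is the running average.

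## 2. Unified Running-Average Framework

In this section we first present the algorithm with its three refresh rules, and then state the assumptions.

### 2.1 Three Refresh Rules

**Algorithm 1** Asynchronous proximal q-memorization with a running average

Initialize $x^0$, vectors $\alpha_j^0$ supported on $\Phi_j$, and $m^0=a^0$. Every core repeats the following steps, using coordinate-wise atomic operations.

1. **Read:** Obtain inconsistent copies $\hat x,\hat\alpha_j,\hat m$ of the entries that are needed.
2. **Compute:** For a random index $i$, form $v=\nabla f_i(\hat x)-\hat\alpha_i+D_i\hat m$.
3. **Update:** Add $\operatorname{Prox}_{\gamma\varphi_i}(\hat x-\gamma v)-\hat x$ to $x$.
4. **Refresh:** For a random set $J$ of size $q$, apply one rule of Table 1 to every $j\in J$.

Table 1: The three refresh rules.

| Rule | Operation on $\alpha_j$ | Amount added to $m$ | Printed in |
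|---|---|---|---|
| Store | write $\nabla f_j(\hat x)$ | $(\nabla f_j(\hat x)-\hat\alpha_j)/l$ | Gu et al. (2020), Alg. 3 (right); Pedregosa et al. (2017), Alg. 2 |
| Swap | exchange with $\nabla f_j(\hat x)$, obtaining $\alpha_j^{\rm old}$ | $(\nabla f_j(\hat x)-\alpha_j^{\rm old})/l$ | |
| Add | add $\nabla f_j(\hat x)-\hat\alpha_j$ | $(\nabla f_j(\hat x)-\hat\alpha_j)/l$ | Leblond et al. (2017), Alg. 2 |

On one core the three rules coincide. Atomic exchange is a standard instruction, and we claim no novelty for using it. Our statements concern the printed pseudocode and not any particular software.

### 2.2 Preliminaries

**Assumption 1 (Convexity and smoothness)** *Each $f_j$ is convex with an $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, and each $h_{\mathcal G}$ is proper, closed and convex. We write $\kappa=L/\mu$.*

Let $x^t,\alpha_j^t,m^t$ be the result of applying iterations $0,\dots,t-1$ in order, and let $d_j^u=\alpha_j^{u+1}-\alpha_j^u$. We apply the model of inconsistent reads in Gu et al. (2020, Eq. 12) to all three shared objects.

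**Assumption 2 (Bounded overlap)** *Writes to the same table entry take effect in the order of the counter. There is an integer $\tau\ge1$ such that, with $W_t=\{(t-\tau)_+,\dots,t-1\}$,*

$$x^t-\hat x^t=\sum_{u\in W_t}S^t_u(x^{u+1}-x^u),\qquad m^t-\hat m^t=\sum_{u\in W_t}\bar S^t_u(m^{u+1}-m^u),$$

$$e_j^t:=\alpha_j^t-\hat\alpha_j^t=\sum_{u\in W_t}S^t_{j,u}d_j^u.$$

*The masks $S^t_u,\bar S^t_u,S^t_{j,u}$ are diagonal matrices with entries in $\{0,1\}$.*

Here $\hat\alpha^t_j$ is the value that iteration $t$ obtains if it needs entry $j$. The three families of masks are unrelated, so a core may see an update in $m$ and miss it in $\alpha_j$. Let $\mathcal F_t$ be generated by the draws before $t$ and the masks up to $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 3 (Independent sampling)** *The pair $(i_t,J_t)$ is independent of $\mathcal F_t$. The index $i_t$ is uniform, and $J_t$ is uniform among the sets of size $q$.*

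The set $J_t$ may depend on $i_t$, so SAGA, with $J_t=\{i_t\}$, is included. The masks may depend on the past but not on the current draw. Assumptions 1–3 are in force throughout.

The convergence theorems use the following range of parameters. Here $\chi>0$ is arbitrary, and $c>0$ is a sufficiently small constant that depends only on $\chi$:

$$\tau\le\frac1{10\sqrt\Delta},\qquad q\le\chi\,l\sqrt\delta,\qquad\gamma\le\frac cL.\tag{2}$$

Since $\delta\ge1/l$, the choice $\chi=5$ covers all $q\le5\sqrt l$ with an absolute constant $c$. The rate and the prefactor are

$$\rho=\min\Big\{\frac q{4l},\frac{\gamma\mu}8\Big\},\qquad A=1+\frac{p^2}{\gamma\mu}.$$

For a reference point $y$ we write

$$\sigma^2(y)=\operatorname{avg}_j\|\alpha_j^0-\nabla f_j(y)\|^2,\qquad R(y)=\|x^0-y\|^2+\frac{\gamma\,\sigma^2(y)}{pL}.$$

## 3. The Store Rule

In this section we first identify the limit of the store rule, and then show that it is reached at a linear rate.

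### 3.1 The Drift Law

The limit depends on the schedule through the number of iterations that miss a write.

**Assumption 4 (Constant concurrency)** *Each table write is missed by exactly $\nu$ later iterations. That is, $\sum_{t=u+1}^{u+\tau}S^t_{j,u}=\nu I$ for all $j$ and $u$.*

A constant delay gives $\nu=\tau$. For a second example, take $P$ cores that are always busy, read at the start of an iteration and write at its end. Number the iterations in order of completion. A write is then missed by exactly the iterations in progress on the other cores, so $\nu=P-1$ whatever their speeds. The same counting bounds the average delay in Koloskova et al. (2022) and Mishchenko et al. (2022).

Put $\theta=q\nu/l$. For $N\in\mathbb R^n$ define

$$G_N(x)=(1+\theta)f(x)+h(x)+\langle N-\theta a^0,x\rangle,\qquad x(N)=\arg\min G_N,\qquad x_\theta=x(0).$$

**Theorem 1 (Drift law)** *Use the store rule under Assumption 4, with any $\gamma>0$, $q$ and $\tau$. Suppose that $\sum_t\mathbb E\|x^t-x^\infty\|<\infty$ for some random vector $x^\infty$. Then there is a random vector $N^\infty$ with $\mathbb EN^\infty=0$ such that, almost surely,*

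$$m^t\to(1+\theta)\nabla f(x^\infty)-\theta a^0+N^\infty\qquad\text{and}\qquad x^\infty=x(N^\infty).$$

The hypothesis holds whenever the iterates converge linearly in expectation.

**Corollary 2** *In the setting of Theorem 1, let $\nu\ge1$ and suppose that $x^\infty$ is deterministic. Then:*

1. *$x^\infty=x_\theta$.*
2. *If $h=\beta\|\cdot\|_1$ with $\beta>0$, $a^0=0$ and $x^*\ne0$, then $x^\infty\ne x^*$.*
3. *If $h=0$, $q<l$ and $\Delta<1$, then $\alpha_j^0=\nabla f_j(x^\infty)$ for every $j$.*

Thus, from a zero table and with two or more cores, the store rule fails to converge linearly in expectation to $x^*$ on every $\ell_1$-regularized instance with $x^*\ne0$, for every step size. In the smooth case of part 3 it also fails, unless the table starts at its optimal value.

### 3.2 Convergence Analysis of the Store Rule

**Theorem 3** *Use the store rule under Assumption 4. Suppose that (2) holds and that $\kappa\tau\le c\,l$. Then there is a random vector $x^\infty$ such that*

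$$\mathbb E\|x^t-x^\infty\|^2\le46A(1-\rho)^tR(x_\theta),\tag{3}$$

$$\mathbb E\|x^\infty-x_\theta\|^2\le\frac{Cq\tau}{l^2\mu^2}\Big(\sigma^2(x_\theta)+\frac{qL}{\gamma l}\|x^0-x_\theta\|^2\Big),\tag{4}$$

*where $C$ depends only on $\chi$.*

**Remark 4** *With a zero initial table, the store rule divides the regularizer by $1+\theta$. For $16$ cores, $q=10$ and $l=10^7$ we have $\theta=1.5\times10^{-5}$, which a convergence plot would hardly reveal. For large $q$ the effect is of constant size.*

*For example, let $n=100$, and give each coordinate $b$ exactly $l/100$ samples $f_j(x)=\frac12(x_b-1)^2$. Let $h=0.012\|\cdot\|_1$ and $q=l/2$, and use two alternating cores, so that $\tau=\nu=1$. Then $x^*=0$, whereas every coordinate of $x_\theta$ equals $1/5$. For large $l$, Theorem 3 applies with $\chi=5$. For fixed $\gamma$ and $x^0$ it gives $\mathbb E\|x^\infty-x_\theta\|^2=O(1/l)$.*

## 4. The Swap Rule

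The swap rule keeps $m^t=a^t$ for all $t$, so there is no drift. The copies $\hat m^t$ and $\operatorname{avg}_j\hat\alpha^t_j$ still differ, and the gradient estimate is still biased. The next theorem shows that this bias is harmless.

**Theorem 5** *Use the swap rule, and suppose that (2) holds. Then*

$$\mathbb E\|x^t-x^*\|^2\le3A(1-\rho)^tR(x^*).\tag{5}$$

**Remark 6** *Theorem 5 needs neither Assumption 4 nor a bound on $\kappa$. With $\gamma=c/L$, the rate $\rho$ has order $\min\{q/l,1/\kappa\}$. This is the order proved for the analyzed version by Gu et al. (2020, Theorem 9), and for $q=1$ by Pedregosa et al. (2017, Theorem 2). An iteration now touches at most $q+1$ table entries. Because $\chi$ is arbitrary, every $q\le l$ is covered for a small enough step size.*

## 5. The Add Rule

The add rule also keeps $m^t=a^t$. After a collision, however, a table entry need not be a gradient at any point, and it can overshoot. When collisions are rare, this does not matter.

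**Theorem 7** *Use the add rule. If (2) holds and $q\tau\le c\,l$, then (5) holds.*

Since (2) forces $\tau\le\sqrt l/10$, the extra condition is automatic for $q=1$ and large $l$. For general $q$, some such condition is necessary. Let $\vartheta=(2\tau+1)\arcsin(p/2)$, and define

$$\Theta(p,\tau)=\frac{1-p}{\sqrt{4-p^2}}\cdot\frac{1+\sin\vartheta}{\cos\vartheta}\quad\text{if }\vartheta<\frac\pi2,\qquad\Theta(p,\tau)=\infty\quad\text{otherwise}.$$

**Theorem 8 (Sharp threshold)** *Fix $\tau\ge1$ and a rational $p\in(0,1)$. Use the add rule with the constant table delay $\hat\alpha_j^t=\alpha_j^{(t-\tau)_+}$. Consider the instances with $q/l=p$ and $\tau\le1/(10\sqrt\Delta)$.*

1. *If $\Theta(p,\tau)<1$, then (5) holds on every such instance for all $\gamma\le c'/L$, where $c'>0$ depends only on $p$, $\tau$ and $\delta$.*
2. *If $\Theta(p,\tau)\ge1$, there are such an instance and an initial table for which $\sum_t\mathbb E\|x^t-x^*\|^2=\infty$ for every $\gamma>0$. If $\Theta(p,\tau)>1$, then moreover $\limsup_t(\mathbb E\|x^t-x^*\|^2)^{1/t}>1$.*

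**Remark 9** *If $\tau\to\infty$ and $q\tau/l\to\omega<\pi/2$, then $\Theta\to(1+\sin\omega)/(2\cos\omega)$. This limit is less than one exactly when $\omega<\arcsin(3/5)\approx0.6435$.*

## 6. Proofs of Theorems 1, 3, 5, 7 and 8

We first prove the drift law and the instability result. We then prove all the convergence statements by one argument. At each finite time the iterates take finitely many values, so their moments are finite.

### 6.1 The Drift Law

Define the martingale

$$N^t=\sum_{s<t}\operatorname{avg}_j\,(\mathbb 1\{j\in J_s\}-p)\,e_j^s .$$

**Lemma 10** *Under the store rule and Assumption 4,*

$$m^t=(1+\theta)a^t-\theta a^0+N^t-p\operatorname{avg}_j\sum_{u\in W_t}U^t_{j,u}d^u_j,\tag{6}$$

*where the matrices $U^t_{j,u}=\sum_{s=t}^{u+\tau}S^s_{j,u}$ are diagonal with entries in $[0,\nu]$.*

**Proof** For $j\in J_s$, iteration $s$ adds $d_j^s/l$ to $a$ and $(d_j^s+e_j^s)/l$ to $m$. Hence $m^t-a^t=N^t+p\operatorname{avg}_j\sum_{s<t}e_j^s$. Exchanging the order of summation and using Assumption 4 gives

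$$\sum_{s<t}e_j^s=\nu(\alpha_j^t-\alpha_j^0)-\sum_{u\in W_t}U^t_{j,u}d_j^u.\tag{7}$$

Since $p\nu=\theta$, this proves (6). ■

**Proof of Theorem 1** By Assumption 2, the sum $\Sigma=\sum_t\|\hat x^t-x^\infty\|$ is integrable. Every entry is refreshed infinitely often, so $\alpha_j^t\to\nabla f_j(x^\infty)$ almost surely. Moreover,

$$\sum_t\|e_j^t\|\le\tau\sum_t\|d_j^t\|\le\tau\big(\|\alpha_j^0-\nabla f_j(x^\infty)\|+2L\Sigma\big).$$

The right side is integrable. Therefore $N^t$ converges almost surely and in $L^1$ to a limit $N^\infty$ of mean zero. By (6), both $m^t$ and $\hat m^t$ tend to $m^\infty=(1+\theta)\nabla f(x^\infty)-\theta a^0+N^\infty$.

Each block $\mathcal G$ belongs to $\Phi_{i_t}$ infinitely often. Along these times, $v^t_{\mathcal G}\to m^\infty_{\mathcal G}/\pi_{\mathcal G}$ and $x^{t+1}-x^t\to0$. The proximal map is continuous, so

$$x^\infty_{\mathcal G}=\operatorname{Prox}_{\gamma h_{\mathcal G}/\pi_{\mathcal G}}\big(x^\infty_{\mathcal G}-\gamma m^\infty_{\mathcal G}/\pi_{\mathcal G}\big).$$

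Thus $-m^\infty\in\partial h(x^\infty)$, which is the optimality condition for $G_{N^\infty}$. ■

**Proof of Corollary 2** The set $\partial h(x^\infty)$ is deterministic, closed and convex, so it contains $-\mathbb Em^\infty$. This proves part 1.

For part 2, $x^*\neq0$ gives $\|\nabla f(x^*)\|_\infty=\beta$, whereas $\|\nabla f(x_\theta)\|_\infty\le\beta/(1+\theta)$.

For part 3, $m^\infty=0$ makes $N^\infty$ deterministic and hence zero. Then $N^t=\mathbb E_tN^\infty=0$ for all $t$. It follows that $\sum_{j\in J}e_j^t$ is the same for all sets $J$ of size $q$. As $0<q<l$, the vectors $e^t_j$ are all equal. No block lies in every $\Phi_j$, so they vanish. Letting $t\to\infty$ in (7) gives the claim. ■

### 6.2 Instability of the Add Rule

Let $k_s=0$ for $s<0$, let $k_0=1$, and let $k_{s+1}=k_s-pk_{s-\tau}$ for $s\ge0$. It is classical that $\sum_s k_s^2$ decides mean-square stability under multiplicative noise (Shaikhet, 1997; Appleby et al., 2009). The next lemma is the discrete counterpart of a formula of Küchler and Mensch (1992).

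**Lemma 11** *For $0<p<1$ we have $p(1-p)\sum_sk_s^2=\Theta(p,\tau)$. When this is finite, $k_s$ decays geometrically.*

**Proof** Levin and May (1976) show that all roots of $z^{\tau+1}-z^\tau+p$ lie in the open unit disk if and only if $0<p<2\sin\frac\pi{4\tau+2}$. This is the condition $\vartheta<\pi/2$. The generating function of $k$ is $1/(1-z+pz^{\tau+1})$. So $k$ decays geometrically if $\vartheta<\pi/2$, and is not square summable otherwise.

Assume $\vartheta<\pi/2$. Let $\Gamma(s)=\sum_tk_tk_{t+s}$, and write $p=2\sin(\phi/2)$, so that $\vartheta=(\tau+\frac12)\phi$. The recursion gives

$$\Gamma(s+1)-\Gamma(s)=-p\Gamma(\tau-s)\quad(0\le s\le\tau),\qquad 2p\Gamma(\tau)-p^2\Gamma(0)=1.$$

Taking differences yields $\Gamma(s+1)+\Gamma(s-1)=2\cos\phi\,\Gamma(s)$ for $1\le s\le\tau$. The case $s=0$ yields $\Gamma(1)=\Gamma(0)\cos\phi-\frac12$. Hence

$$\Gamma(s)=\Gamma(0)\cos s\phi-\frac{\sin s\phi}{2\sin\phi}\qquad(0\le s\le\tau+1).$$

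The case $s=\tau$ now reads $\Gamma(0)(1-\sin\vartheta)=\cos\vartheta/(2\sin\phi)$. Since $2\sin\phi=p\sqrt{4-p^2}$, the formula follows. ■

**Proof of Theorem 8, part 2** Choose $l\ge300\tau^2$ such that $pl$ is an integer. Let $n=l-2$ and $h=0$. Let $f_1(x)=f_2(x)=x_1$, and let $f_{b+2}(x)=x_b^2/2$ for $b=1,\dots,n$. Then $\Delta=3/l$. Start from $\alpha_1^0=0$ and $\alpha_2^0=\nabla f_2$.

The entry $\alpha_2$ never changes. Let $w_t$ be the first coordinate of $\nabla f_1-\alpha_1^t$, with $w_t=1$ for $t\le0$. Then $w_{t+1}=w_t-pw_{t-\tau}-\zeta_tw_{t-\tau}$, where $\zeta_t=\mathbb 1\{1\in J_t\}-p$. Therefore

$$w_t=k_{t+\tau}-\sum_{u=0}^{t-1}k_{t-1-u}\zeta_uw_{u-\tau},\qquad \mathbb Ew_t^2=k_{t+\tau}^2+p(1-p)\sum_{u=0}^{t-1}k_{t-1-u}^2\mathbb Ew_{u-\tau}^2.$$

For $0<z\le1$, put $\Lambda(z)=\sum_{t\ge0}z^t\mathbb Ew_t^2$ and $\Theta_z=p(1-p)\sum_sk_s^2z^{s+\tau+1}$. Then $\Lambda(z)\ge1+\Theta_z\Lambda(z)$, so $\Lambda(z)=\infty$ whenever $\Theta_z\ge1$. By Lemma 11 this holds for $z=1$. If $\Theta>1$, it also holds for some $z<1$.

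The vectors $v^t$ for $i_t=1$ and $i_t=2$ differ by $w_{t-\tau}$ in their first coordinate. Hence $\mathbb E_t\|x^{t+1}-x^t\|^2\ge\gamma^2w_{t-\tau}^2/(2l)$. It follows that $\sum_tz^t\mathbb E\|x^t-x^*\|^2=\infty$ for the same values of $z$. ■

### 6.3 Linear Convergence of the Three Rules

For the swap and add rules, set $\theta=0$ and $N^t=0$, so that $x_\theta=x^*$.

A direct bound on the bias against $\hat x^t-x^*$ would require $\kappa$ to be small. We instead compare $x^t$ with its proximal point for a weight $\lambda$ that does not depend on $\mu$. The use of a Moreau envelope as a potential follows Davis and Drusvyatskiy (2019).

Fix a small $\varepsilon\in(0,1)$, and set

$$c=\varepsilon^3,\qquad\lambda=\varepsilon p^2/\gamma.$$

Constants $C$ depend only on $\chi$. For Theorem 8, part 1, we take $\chi=p/\sqrt\delta$ and $c'=\varepsilon^3$, and $C$ may also depend on $p$ and $\tau$. No constant $C$ depends on $\varepsilon$, which is chosen last.

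We use three standard facts. First, co-coercivity gives

$$\operatorname{avg}_j\|\nabla f_j(x)-\nabla f_j(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{8}$$

Second, if $w_j$ is supported on $\Phi_j$ and $\bar w=\operatorname{avg}_jw_j$, then Cauchy–Schwarz on each block gives

$$\Delta^{-1}\|\bar w\|^2\le\operatorname{avg}_i\|D_i\bar w\|^2\le\operatorname{avg}_j\|w_j\|^2.\tag{9}$$

Third, $\operatorname{avg}_jP_j\preceq\Delta I$, which implies $\mu\le\Delta L$. Together with (2), we obtain

$$\theta\le\tau p\le C,\qquad\gamma\lambda\le C\varepsilon\delta,\qquad p^2L/\lambda\le\varepsilon^2,\qquad\gamma\mu\le\Delta,\qquad(1-\rho)^{-\tau}\le1.02.\tag{10}$$

Let $y(x,N)$ minimize $G_N(\cdot)+\frac\lambda2\|\cdot-x\|^2$. With $y=y(x,N)$, define the potential

$$V(x,N)=\frac2\lambda\big(G_N(y)-\min G_N\big)+\|x-y\|^2.$$

**Lemma 12** *Let $y=y(x,N)$, $y'=y(x',N')$ and $M=\|x'-x\|^2+\|N'-N\|^2/(\lambda\mu)$. Then:*

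*(a) $\frac\mu{\lambda+\mu}\|x-x(N)\|^2\le V(x,N)\le\min\{\|x-x(N)\|^2,\ (1+\frac\lambda\mu)\|x-y\|^2\}$.*

*(b) $\|y'-y\|^2\le M$ and $\operatorname{avg}_j\|\nabla f_j(y')-\nabla f_j(y)\|^2\le L\lambda M$.*

*(c) $V(x',N')-V(x,N)\le\|x'-y\|^2-\|x-y\|^2+\frac2\lambda\langle N'-N,y-x(N)\rangle+\frac{\|N'-N\|^2}{\lambda\mu}$.*

**Proof** (a) Strong convexity gives $V\ge\frac\mu\lambda\|y-x(N)\|^2+\|x-y\|^2$, which implies the lower bound. Using $x(N)$ as a competitor for $y$ gives the first upper bound. Since $\lambda(x-y)\in\partial G_N(y)$, we have $G_N(y)-\min G_N\le\lambda^2\|x-y\|^2/(2\mu)$, which gives the second.

(b) Let $\eta=\langle\nabla f(y')-\nabla f(y),y'-y\rangle\ge\mu\|y'-y\|^2$. Monotonicity of $\partial h$ and Cauchy–Schwarz give

$$\eta+\lambda\|y'-y\|^2\le\langle\lambda(x'-x)-(N'-N),y'-y\rangle\le\sqrt{\lambda(\lambda+\mu)M}\,\|y'-y\|.$$

Hence $\|y'-y\|^2\le\lambda M/(\lambda+\mu)$ and $\eta\le\lambda M$. Now apply (8).

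(c) Use $y$ as a competitor for $y'$. By strong convexity,

$$\min G_{N'}\ge\min G_N+\langle N'-N,x(N)\rangle-\frac{\|N'-N\|^2}{2\mu},$$

and the claim follows. ■

Write $y^t=y(x^t,N^t)$, $z^t=x^t-y^t$ and $V_t=V(x^t,N^t)$. Define

$$\begin{aligned}
B_t&=\langle\nabla f(\hat x^t)-\nabla f(y^t),\hat x^t-y^t\rangle, & M_t&=\|x^{t+1}-x^t\|^2+\frac{\|N^{t+1}-N^t\|^2}{\lambda\mu},\\
H_t&=\operatorname{avg}_j\|\alpha_j^t-\nabla f_j(y^t)\|^2, & Y_t&=\operatorname{avg}_j\|e_j^t\|^2.
\end{aligned}$$

Fix $T\ge1$. For a random sequence $X$, let $[X]=\sum_{t<T}(1-\rho)^{-t}\mathbb EX_t$. Put

$$K=\gamma[B]+\gamma\lambda[\|z\|^2]+[M],\qquad Q=K+V_0+\frac{\gamma H_0}{pL}.$$

We will show that the potential decreases by a multiple of $K$, and that every error term is at most $C\varepsilon Q$.

By (10), $[\sum_{u\in W_t}X_u]\le1.02\tau[X]$ for $X\ge0$. Since $\tau^2\Delta\le1/100$, this gives

$$\Delta[\|\hat x-x\|^2]\le0.011[M],\qquad\gamma\lambda[\|\hat x-x\|^2]\le C\varepsilon Q,\qquad\gamma\lambda[\|\hat x-y\|^2]\le CQ.\tag{11}$$

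The next lemma sums over an overlap window without losing a factor $\tau$.

**Lemma 13** *Fix $j$ and $t$. Suppose that random vectors $\xi_u$ satisfy $\|\xi_u\|\le\mathbb 1\{j\in J_u\}\beta_u$, where $\beta_u$ is $\mathcal F_u$-measurable. Then*

$$\mathbb E\Big\|\sum_{u\in W_t}\xi_u\Big\|^2\le2e^{\tau p}\,p\sum_{u\in W_t}\mathbb E\beta_u^2.$$

**Proof** Let $n_u$ count the times $s$ with $u<s<t$ and $j\in J_s$. The numbers $2^{-1-n_u}$, over those $u\in W_t$ with $j\in J_u$, sum to at most one. By Cauchy–Schwarz,

$$\Big\|\sum_u\xi_u\Big\|^2\le\sum_u2^{1+n_u}\mathbb 1\{j\in J_u\}\beta_u^2.$$

The three factors in each term are independent, and $\mathbb E2^{n_u}\le(1+p)^\tau$. ■

**Lemma 14** *Under the hypotheses of Theorem 3, Theorem 5, Theorem 7 or part 1 of Theorem 8, and for small $\varepsilon$,*

$$[H]\le\frac{CL}\gamma Q,\qquad[Y]\le\frac{C\tau pL}\gamma Q,\qquad\frac{[\|N^{t+1}-N^t\|^2]}{\lambda\mu}\le C\varepsilon Q.$$

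**Proof** Consider Theorems 3, 5 and 7 first. Let $\iota=1$ for the add rule and $\iota=0$ otherwise. For $j\in J_t$ we have $\alpha_j^{t+1}=\nabla f_j(\hat x^t)+\iota e_j^t$. By (8),

$$\operatorname{avg}_j\|\nabla f_j(\hat x^t)-\alpha^t_j\|^2\le2LB_t+2H_t.\tag{12}$$

Lemma 13 therefore gives $[Y]\le C\tau p[LB+H+\iota Y]$. If $\iota=1$, then $\tau p\le\varepsilon$, and the last term can be absorbed. In all cases,

$$[Y]\le C\tau p[LB+H].\tag{13}$$

Next,

$$\mathbb E_t\operatorname{avg}_j\|\alpha_j^{t+1}-\nabla f_j(y^t)\|^2\le(1-p)H_t+2pLB_t+2\iota pY_t.$$

We move from $y^t$ to $y^{t+1}$ by Lemma 12(b) and Young's inequality with parameter $p/2$:

$$\mathbb E_tH_{t+1}\le\Big(1-\frac p2\Big)H_t+3pLB_t+3\iota pY_t+\frac{3L\lambda}p\mathbb E_tM_t.$$

Summing with weights and using $\rho\le p/4$ gives

$$[H]\le\frac{4H_0}p+12L[B]+12\iota[Y]+\frac{12\varepsilon L}\gamma[M].$$

By (13), the term $12\iota[Y]$ is at most $C\varepsilon[LB+H]$ and can be absorbed. This proves the first two bounds.

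The third bound concerns only the store rule. Sampling without replacement gives $\mathbb E_t\|N^{t+1}-N^t\|^2\le pY_t/l$. Hence

$$[\|N^{t+1}-N^t\|^2]\le\frac{Cp^2\tau L}{\gamma l}Q=\lambda\mu\,\frac{C\kappa\tau}{\varepsilon l}Q,\tag{14}$$

and we have assumed $\kappa\tau\le\varepsilon^3l$.

Now consider part 1 of Theorem 8. Let $w_j^t=\alpha_j^t-\nabla f_j(y^t)$, and extend $w_j^t$ and $y^t$ to $t<0$ by their values at $0$. Put $\zeta_j^t=\mathbb 1\{j\in J_t\}-p$ and

$$r_j^t=\mathbb 1\{j\in J_t\}\big(\nabla f_j(\hat x^t)-\nabla f_j(y^{t-\tau})\big)-\big(\nabla f_j(y^{t+1})-\nabla f_j(y^t)\big).$$

Then $w_j^{t+1}=w_j^t-(p+\zeta_j^t)w_j^{t-\tau}+r_j^t$, and so

$$w_j^t=k_{t+\tau}w_j^0+\sum_{u=0}^{t-1}k_{t-1-u}r_j^u-\sum_{u=0}^{t-1}k_{t-1-u}\zeta_j^uw_j^{u-\tau}.$$

By Lemma 11 there is $\rho_0=\rho_0(p,\tau)>0$ such that $\sum_s(1-\rho_0)^{-s/2}|k_s|<\infty$ and

$$\Theta'=p(1-p)\sum_s(1-\rho_0)^{-s-\tau-1}k_s^2<1.$$

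Take $\varepsilon^3\le\rho_0$, so that $\rho\le\rho_0$. We apply the triangle inequality in the norm $[\operatorname{avg}_j\|\cdot\|^2]^{1/2}$. Young's convolution inequality bounds the first sum, and orthogonality of martingale differences bounds the second:

$$[H]^{1/2}\le CH_0^{1/2}+C[\operatorname{avg}_j\|r_j\|^2]^{1/2}+\big(\Theta'([H]+\tau H_0)\big)^{1/2}.$$

By (8) and Lemma 12(b), $[\operatorname{avg}_j\|r_j\|^2]\le CL([B]+\lambda[M])$. Since $\Theta'<1$, the bound on $[H]$ follows.

Finally, $e_j^t=w_j^t-w_j^{t-\tau}+\nabla f_j(y^t)-\nabla f_j(y^{t-\tau})$. Hence $[Y]\le C([H]+L\lambda[M])$, which suffices because $C$ may depend on $p$ and $\tau$. ■

We next bound the bias. Let $\hat a^t=\operatorname{avg}_j\hat\alpha_j^t$, and define $b^t$ by

$$\hat m^t=\hat a^t+\theta(a^t-a^0)+N^t+b^t.\tag{15}$$

**Lemma 15** *Under the hypotheses of Lemma 14,*

$$[\operatorname{avg}_i\|D_ib\|^2]\le\frac{CL}{\gamma}Q,\qquad\gamma\big[\,|\langle b+\theta(a-\nabla f(y)),\hat x-y\rangle|\,\big]\le C\varepsilon Q.$$

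**Proof** For the store rule, (6) and Assumption 2 give $b^t=\operatorname{avg}_jb_j^t$, where

$$b_j^t=\sum_{u\in W_t}\Big((S^t_{j,u}-pU^t_{j,u}-\bar S^t_u)d_j^u-\mathbb 1\{j\in J_u\}\bar S_u^te_j^u\Big).$$

For the other two rules, the same formula holds without the terms in $U$ and $e$. The vector $b_j^t$ is supported on $\Phi_j$. It vanishes unless $j\in J_u$ for some $u\in W_t$.

Let $Z_t=\operatorname{avg}_j\|b_j^t\|^2$. By (12) and Lemmas 13 and 14,

$$[Z]\le C\tau p[LB+H+Y]\le C\tau pLQ/\gamma.$$

With (9), this proves the first claim.

For the second claim, put $\tilde z^t=z^{(t-\tau)_+}$. This vector is independent of the sets $J_u$ with $u\in W_t$. Hence

$$\mathbb E\operatorname{avg}_j\mathbb 1\{b_j^t\ne0\}\|P_j\tilde z^t\|^2\le\tau p\Delta\,\mathbb E\|\tilde z^t\|^2.$$

Also $\gamma\lambda[\|\tilde z\|^2]\le1.02\gamma\lambda([\|z\|^2]+\tau V_0)\le CQ$. Cauchy–Schwarz and (10) now give

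$$\gamma[|\langle b,\tilde z\rangle|]\le\gamma[Z]^{1/2}\big(\tau p\Delta[\|\tilde z\|^2]\big)^{1/2}\le C\tau\sqrt\Delta\;p\sqrt{L/\lambda}\;Q\le C\varepsilon Q.$$

By Lemma 12(b), $\|\hat x^t-y^t-\tilde z^t\|\le3\sum_{u\in W_t}\sqrt{M_u}$. By (9), $\|b^t\|^2\le\Delta Z_t$. Therefore

$$\gamma[|\langle b,\hat x-y-\tilde z\rangle|]\le C\gamma\tau\sqrt\Delta\,[Z]^{1/2}[M]^{1/2}\le C\sqrt{\gamma L}\,Q\le C\varepsilon Q.$$

Lastly, (9) gives $\|a^t-\nabla f(y^t)\|^2\le\Delta H_t$. Using (11) and Lemma 14,

$$\gamma\theta[|\langle a-\nabla f(y),\hat x-y\rangle|]\le C\tau\sqrt\Delta\;p\sqrt{L/\lambda}\;Q\le C\varepsilon Q.$$

Adding the last three bounds completes the proof. ■

**Proof of Theorems 3, 5, 7 and part 1 of Theorem 8** We omit the index $t$ where possible. Write $x^{t+1}=x-\gamma g$, so that $g$ is supported on $\Phi_i$ and $g-v\in\partial\varphi_i(\hat x-\gamma g)$. Optimality of $y$ gives

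$$s:=\lambda z-(1+\theta)\nabla f(y)-N+\theta a^0\in\partial h(y),$$

and so $D_is\in\partial\varphi_i(y)$. Put $\tilde v=v+D_is$. Monotonicity of $\partial\varphi_i$ gives $\langle g-\tilde v,\hat x-\gamma g-y\rangle\ge0$. Consequently,

$$\begin{aligned}
\|x^{t+1}-y\|^2-\|x-y\|^2&\le-2\gamma\langle\tilde v,\hat x-y\rangle-\gamma^2\|g\|^2+2\gamma^2\langle\tilde v,g\rangle+2\gamma\langle g,\hat x-x\rangle\\
&\le-2\gamma\langle\tilde v,\hat x-y\rangle-\tfrac12\gamma^2\|g\|^2+4\gamma^2\|\tilde v\|^2+4\|P_i(\hat x-x)\|^2.
\end{aligned}\tag{16}$$

By (15), the terms $N$ and $\theta a^0$ cancel in $\tilde v$:

$$\tilde v=\nabla f_i(\hat x)-\hat\alpha_i+D_i\big(\hat a-\nabla f(y)+\theta(a-\nabla f(y))+b+\lambda z\big).$$

From (8), (9) and Lemmas 14 and 15,

$$\gamma^2[\|\tilde v\|^2]\le C\gamma^2\big[LB+H+Y+\operatorname{avg}_i\|D_ib\|^2+\lambda^2\|z\|^2/\delta\big]\le C\Big(\gamma L+\frac{\gamma\lambda}\delta\Big)Q\le C\varepsilon Q.$$

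The conditional mean is

$$\mathbb E_t\tilde v=\nabla f(\hat x)-\nabla f(y)+\theta(a-\nabla f(y))+b+\lambda z.$$

Since $2\langle z,\hat x-y\rangle\ge\|z\|^2-\|\hat x-x\|^2$, Lemma 15 and (11) give

$$-2\gamma[\langle\tilde v,\hat x-y\rangle]\le-2\gamma[B]-\gamma\lambda[\|z\|^2]+C\varepsilon Q.$$

By (11), the last term of (16) contributes at most $0.05[M]$.

We insert these bounds into Lemma 12(c). The term that is linear in $N^{t+1}-N^t$ has mean zero. By Lemma 14, the quadratic term and the replacement of $\gamma^2\|g\|^2$ by $M_t$ together cost at most $C\varepsilon Q$. Thus

$$[V_{t+1}-V_t]\le-0.45K+C\varepsilon Q.$$

By Lemma 12(a) and strong convexity,

$$\gamma\mu V_t\le\gamma\lambda\|z\|^2+2\gamma B_t+2\gamma\mu\|\hat x-x\|^2.$$

Hence (10) and (11) give $\gamma\mu[V]\le2K$, and so $\rho[V]\le K/4$. Choose $\varepsilon$ so that $C\varepsilon\le0.1$. The sum $[V_{t+1}-(1-\rho)V_t]$ telescopes, and we obtain

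$$(1-\rho)^{1-T}\,\mathbb EV_T+0.1K\le1.1V_0+0.1\frac{\gamma H_0}{pL}.$$

Write $R=R(x_\theta)$. Since $y(x_\theta,0)=x_\theta$, Lemma 12 gives

$$V_0\le\|x^0-x_\theta\|^2,\qquad H_0\le2\sigma^2(x_\theta)+2L\lambda\|x^0-x_\theta\|^2.$$

The right side of the telescoped inequality is therefore at most $2R$. For every $T$ we conclude that

$$\mathbb E\|x^T-x(N^T)\|^2\le3A(1-\rho)^TR,\qquad K\le20R,\qquad Q\le CR.\tag{17}$$

For the swap and add rules, this is (5).

For the store rule, (17) shows that $N^t$ converges in $L^2$ to a limit $N^\infty$, with

$$\mathbb E\|N^\infty-N^t\|^2\le20\lambda\mu(1-\rho)^tR.$$

Put $x^\infty=x(N^\infty)$. The map $N\mapsto x(N)$ is $(1/\mu)$-Lipschitz and $\lambda/\mu\le A$, so (3) follows. Letting $T\to\infty$ in (14) gives $\mathbb E\|N^\infty\|^2\le Cp^2\tau LR/(\gamma l)$, which proves (4). ■

## 7. Conclusion

We analyzed asynchronous q-memorization with a running average under three refresh rules that coincide on one core. **1)** The store rule multiplies the loss by $1+q\nu/l$ and adds a linear term of mean $-\theta a^0$. **2)** The swap rule converges to the true solution at the rate of the analyzed version, although its gradient estimate is biased. **3)** The add rule does the same when collisions are rare. Under a constant delay, small step sizes guarantee its linear convergence exactly when $\Theta(q/l,\tau)<1$.

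Our model assumes that the staleness of a read does not depend on the current draw, and that writes to one table entry follow the counter. We have not optimized the constant $c$. The condition $\kappa\tau\le c\,l$ is used only to show that the store rule converges, and we do not know whether it can be removed.
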